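\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\Pot}{\operatorname{P}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cdim}{cdim}
\DeclareMathOperator{\cDim}{cDim}

\begin{document}

\title{Matching a priori complexity with a measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
If $X\in 2^\omega$ is Martin-L\"of random for a measure $\mu$, then $-\log\mu[X\uh n]$ is, up to a constant, a lower bound on the a priori complexity $\KM(X\uh n)$. We show that this bound can always be nearly attained: every $X$ is random for a probability measure $\mu$, in general noncomputable, such that
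\[
\KM(X\uh n)-K(n)-O(1)\leq -\log\mu[X\uh n]\leq \KM(X\uh n)+O(1).
\]
The error term $K(n)$ is optimal among upper semicomputable functions. The same measure reproduces the complexity of every value computed from $X$, up to the complexity of the program that computes it. Moreover, for every computable kernel, it has finite potential at $X$ (after scaling) exactly when the universal semimeasure does. Miller and Rute's characterization of $s$-energy randomness and Reimann's characterization of strong $s$-randomness, for computable $s\in(0,1)$, are consequences.
\end{abstract}

\maketitle

%%%%%%%%
\section{Introduction}
%%%%%%%%

Martin-L\"of randomness is a relation between a sequence and a measure, whereas Kolmogorov complexity depends on the sequence alone. The Levin--Schnorr theorem \cite{Levin73,Schnorr73} ties the two together. Let $\M$ be the universal left-c.e.\ semimeasure and let $\KM=-\log\M$ be a priori complexity. If $X\in2^\omega$ is random for a probability measure $\mu$, then
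\begin{equation}\label{eq:LS}
\KM(X\uh n)\geq -\log\mu[X\uh n]-O(1).
\end{equation}
When $\mu$ is computable the opposite inequality also holds, so complexity and Shannon information agree along $X$. But many sequences are random for no computable measure. How much of the complexity of such a sequence can be accounted for by a measure?

Reimann and Slaman \cite{RS15} showed that every noncomputable $X$ is random for a measure that has no atom at $X$. Reimann \cite{Reimann08} gave a quantitative result. If $h$ is a computable order with $h(n+1)\leq h(n)+1$ and $\KM(X\uh n)\geq h(n)-O(1)$, then $X$ is random for a measure with $\mu[\sigma]=O(2^{-h(|\sigma|)})$. In their study of the members of random closed sets, Diamondstone and Kjos-Hanssen \cite{DK12} called $X$ \emph{$s$-energy random} if it is random for a measure of finite Riesz $s$-energy. For computable $s\in(0,1)$, Miller and Rute \cite{MR} proved that this happens if and only if
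\[
\sum_{n\in\omega}2^{sn}\,\M(X\uh n)<\infty .
\]
They observed that this sum is the $s$-potential of $\M$ at $X$, and asked what such a potential means, given that $\M$ is not a measure.

In the theorems of Reimann and of Miller and Rute, the complexity of $X$ is tested against a computable condition that is fixed in advance. In this paper we do without the condition. We show that along any one sequence, $\M$ can be replaced by a measure for which that sequence is random, and we determine the cost of doing so.

Let $\Phi_0,\Phi_1,\dots$ be the standard list of partial computable maps from $2^\omega$ to $\omega$, and let $K$ be prefix-free complexity. A \emph{computable kernel} is a function $\phi\colon 2^{<\omega}\times[0,\infty)\to[0,\infty)$ that is nondecreasing in its second argument and whose values at rational arguments are uniformly computable. The \emph{$\phi$-potential} of a semimeasure $\rho$ is
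\[
\Pot_\phi\rho(X)=\sum_{n\in\omega}\phi\big(X\uh n,\rho(X\uh n)\big).
\]
Say that $\rho$ is \emph{$\phi$-finite at $X$} if $\Pot_\phi(\epsilon\rho)(X)<\infty$ for some $\epsilon>0$. The $f$-potential of \cite{MR} is the case $\phi(\sigma,t)=f(|\sigma|)\,t$.

\begin{thm}\label{thm:main}
There is a constant $c$ such that every $X\in2^\omega$ is random for a probability measure $\mu$, not necessarily computable, with the following properties.
\begin{enumerate}
\item\label{m:prefix} For every $n$,
\[
\KM(X\uh n)-K(n)-c\leq-\log\mu[X\uh n]\leq\KM(X\uh n)+c.
\]
\item\label{m:feature} For every $e$ such that $\Phi_e(X)$ converges, say to $y$,
\[
\big|K(y\mid e)+\log\mu\{Y\colon \Phi_e(Y)=y\}\big|\leq K(e)+c.
\]
\item\label{m:potential} For every computable kernel $\phi$, the measure $\mu$ is $\phi$-finite at $X$ if and only if $\M$ is $\phi$-finite at $X$.
\end{enumerate}
\end{thm}

By \eqref{eq:LS}, no measure for which $X$ is random is smaller along $X$ than a constant multiple of $\M$. Part \eqref{m:prefix} says that a single measure comes within a polynomial factor of this limit at all lengths. Part \eqref{m:feature} says the same about every substring of $X$, every block coding of $X$, and so on. Part \eqref{m:potential} gives an answer to the question of Miller and Rute. For all computable kernels at once, the finiteness of the potential of $\M$ at $X$ is the finiteness of the potential of one actual measure for which $X$ is random.

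Since computable potentials cannot distinguish $\mu$ from $\M$ at $X$, one might expect that the term $K(n)$ can be removed. Our second theorem shows that it cannot even be reduced, at least not to an upper semicomputable function.

\begin{thm}\label{thm:sharp}
There is a left-c.e.\ sequence $X$ with the following property. If $X$ is random for a probability measure $\mu$, and $g\colon\omega\to\omega$ is upper semicomputable with $\sum_n2^{-g(n)}=\infty$, then
\[
\limsup_{n\to\infty}\big(\KM(X\uh n)+\log\mu[X\uh n]-g(n)\big)=\infty .
\]
\end{thm}

An upper semicomputable $g$ satisfies $\sum_n2^{-g(n)}<\infty$ exactly when $K(n)\leq g(n)+O(1)$. So the two theorems together give an exact threshold.

\begin{cor}\label{cor:threshold}
For an upper semicomputable $g\colon\omega\to\omega$, the following are equivalent.
\begin{enumerate}
\item Every $X\in2^\omega$ is random for a probability measure $\mu$ such that
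\[
\big|\KM(X\uh n)+\log\mu[X\uh n]\big|\leq g(n)+O(1).
\]
\item $\sum_{n\in\omega}2^{-g(n)}<\infty$.
\end{enumerate}
\end{cor}

For example, an error of $\log n+2\log\log n$ can always be achieved, but an error of $\log n+\log\log n$ cannot.

We derive Theorem~\ref{thm:main} from a basis theorem (Theorem~\ref{thm:basis}): every nonempty $\Pi^0_1$-class has a member that lowers the complexity of the initial segments of $X$ by at most $K(n)+O(1)$. We apply it to the class of Levin's neutral measures. The closest earlier result is due to Higuchi, Hudelson, Simpson, and Yokoyama \cite{HHSY}. They showed that for \emph{computable} $f$, a bound $\KM(X\uh n)\geq f(X\uh n)-O(1)$ remains true relative to some PA degree. Their result extends the basis theorem for Martin-L\"of randomness \cite{DHMN,RS15}. We compare the methods in Remark~\ref{rem:HHSY}.

Part \eqref{m:feature} also has a finite relative, the typization method of Hammer, Romashchenko, Shen, and Vereshchagin \cite{HRSV}, which models the complexities of a tuple of strings by a distribution. There the list of complexities to be matched is supplied as advice, so the error grows with the length of the list. In Theorem~\ref{thm:main}, infinitely many complexities are matched, and each pays only for its own index.

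In Section~\ref{sec:applications} we recover the theorems of Miller--Rute and Reimann for computable exponents and extend them to Wolff potentials. We also show that one measure realizes both constructive dimensions of a sequence. Finally, we show that relative to a suitable oracle, every sequence can be translated to and from a Martin-L\"of random sequence, with $X\uh n$ corresponding to $K(X\uh n)+O(\log n)$ random bits.

%%%%%%%%
\section{Randomness and complexity}
%%%%%%%%

We refer to Downey and Hirschfeldt \cite{DH} for background. Logarithms are in base $2$. We write $\sigma\preceq\tau$ if $\sigma$ is a prefix of $\tau$, and $[\sigma]$ for the set of infinite extensions of $\sigma$. Measures are finite Borel measures on $2^\omega$. A \emph{semimeasure} is a function $\rho\colon2^{<\omega}\to[0,1]$ with $\rho(\sigma0)+\rho(\sigma1)\leq\rho(\sigma)$, and we regard a probability measure $\mu$ as the semimeasure $\sigma\mapsto\mu[\sigma]$. The sum of a semimeasure over pairwise incomparable extensions of $\sigma$ is at most its value at $\sigma$. We often apply this to the minimal strings with some property.

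The relativizations $K^A$ and $\M^A$ come from fixed universal oracle machines. Thus $2^{-K^A(x)}$ and $\M^A(\sigma)$ are positive and are left-c.e.\ in $A$, uniformly. Their maximality is also uniform. If $\rho^A$ is a semimeasure for every $A$ and is uniformly left-c.e.\ in $A$, then $\rho^A=O(\M^A)$ with a constant that does not depend on $A$. The same holds for $2^{-K^A}$ and nonnegative functions with sum at most $1$, and for $2^{-K(y\mid e)}$ and nonnegative left-c.e.\ functions whose sum over $y$ is at most $1$ for each $e$. Recall that
\begin{equation}\label{eq:KKM}
\KM(\sigma)-O(1)\leq K(\sigma)\leq\KM(\sigma)+K(|\sigma|)+O(1).
\end{equation}

A \emph{uniform test} is a lower semicomputable function $t(Y,\mu)\in[0,\infty]$ of a sequence and a probability measure such that $\int t(Y,\mu)\,d\mu(Y)\leq1$ for all $\mu$. Fix a uniform test $\mathbf t$ that multiplicatively dominates all others \cite{Levin76,Gacs05}. We say that $X$ is \emph{random for $\mu$} if $\mathbf t(X,\mu)<\infty$. We use two known theorems.

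\begin{thm}[Day and Miller \cite{DM13}]\label{thm:DM}
A sequence $X$ is random for $\mu$ if and only if there is an oracle $R$ computing $\mu$ such that $X$ passes every Martin-L\"of test for $\mu$ relative to $R$.
\end{thm}

For a given $R$ computing $\mu$, the relativized Levin--Schnorr theorem says that $X$ passes these tests if and only if $\M^R(X\uh n)=O(\mu[X\uh n])$. This implies \eqref{eq:LS}.

\begin{thm}[Levin \cite{Levin76}; see also \cite{Gacs05,DM13}]\label{thm:neutral}
There is a probability measure $\mu$ on $2^\omega$ such that $\mathbf t(Y,\mu)\leq1$ for every $Y\in2^\omega$.
\end{thm}

Such a measure is called \emph{neutral}. To work with neutral measures inside $2^\omega$, read $A\in2^\omega$ as a list of binary expansions of reals $p_\sigma\in[0,1]$, one for each string $\sigma$. Let $\mu_A$ be the probability measure with $\mu_A[\sigma1]=p_\sigma\,\mu_A[\sigma]$. Every probability measure has this form, and $A$ computes $\mu_A$ uniformly.

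\begin{lem}\label{lem:neutral}
The set $\mathcal N=\{A\colon\mu_A\text{ is neutral}\}$ is a nonempty $\Pi^0_1$-class. There is a constant $C$ such that $\M(\sigma)\leq C\mu_A[\sigma]$ for all $A\in\mathcal N$ and all $\sigma$.
\end{lem}
\begin{proof}
The class is nonempty by Theorem~\ref{thm:neutral}. Its complement is the projection of the $\Sigma^0_1$-class $\{(Y,A)\colon\mathbf t(Y,\mu_A)>1\}$, so it is $\Sigma^0_1$.

For any probability measure $\nu$ and $r>0$, the set of $Y$ with $\M(Y\uh n)>r\nu[Y\uh n]$ for some $n$ has $\nu$-measure at most $1/r$. Therefore
\[
t(Y,\nu)=\frac12\sup_n\left(\frac{\M(Y\uh n)}{\nu[Y\uh n]}\right)^{1/2}
\]
is a uniform test. It is dominated by $\mathbf t$, so it is bounded by one constant for all $Y$ and all neutral $\nu$.
\end{proof}

%%%%%%%%
\section{Dynamic weight}
%%%%%%%%

Miller and Rute \cite{MR} build a left-c.e.\ measure by adding mass each time a string enters an open set, and they call its total mass the dynamic weight. They bound it using a recursion for capacity. We borrow the name for a simpler rule that makes no reference to a capacity. The rule and its analysis are an instance of the primal--dual charging familiar from online covering problems \cite{BN}.

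Let $D$ be a computable set. For $w\colon D\to[0,\infty]$ and $S\subseteq D$, write $w(S)=\sum_{x\in S}w(x)$.

\begin{defn}
A \emph{request} consists of a point $x\in D$ and a nonempty finite list of \emph{clauses} $(S,\theta)$. In each clause, $S$ is a decidable subset of $D$ containing $x$, given by an index, and $\theta$ is a positive rational. We say that $w$ \emph{meets} the request if $w(S)\geq\theta$ for at least one of its clauses.
\end{defn}

Let $r_1,r_2,\dots$ be an effective enumeration of requests, and let $x_t$ be the point of $r_t$. Start with $w_0=0$. At stage $t$, obtain $w_t$ from $w_{t-1}$ by adding at $x_t$ the least amount that meets $r_t$, namely
\[
\delta_t=\max\Big\{0,\ \min_{(S,\theta)\text{ a clause of }r_t}\big(\theta-w_{t-1}(S)\big)\Big\}.
\]
The \emph{dynamic weight} of the enumeration is $w=\sup_t w_t$. Each $w_t$ is finitely supported and rational, so $w(S)$ is left-c.e.\ uniformly in decidable $S$. By the \emph{mass} of a set of stages we mean the sum of the corresponding $\delta_t$.

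\begin{lem}\label{lem:dynamic}
The dynamic weight has the following properties.
\begin{enumerate}
\item\label{d:meets} It meets every $r_t$.
\item\label{d:tight} If $\delta_t>0$, then $w_t(S)\leq\theta$ for \emph{every} clause $(S,\theta)$ of $r_t$.
\item\label{d:early} For any $S\subseteq D$ and any real $\theta\geq0$, the stages $t$ with $x_t\in S$ and $w_t(S)\leq\theta$ have mass at most $\theta$.
\end{enumerate}
\end{lem}
\begin{proof}
The first two parts follow from the choice of $\delta_t$. For \eqref{d:early}, take finitely many such stages and let $t$ be the last. All of their mass was placed in $S$ by stage $t$, so it is at most $w_t(S)\leq\theta$.
\end{proof}

Note that nothing in part \eqref{d:early} has to be effective. This will let us bound $w(D)$ using an oracle that the enumeration never consults.

%%%%%%%%
\section{Preserving complexity in \texorpdfstring{$\Pi^0_1$}{Pi01}-classes}
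%%%%%%%%

The following basis theorem places no effectiveness assumption on $X$ or $F$.

\begin{thm}\label{thm:basis}
For every nonempty $\Pi^0_1$-class $\mathcal A\subseteq2^\omega$ there is a constant $c$ such that, for every $X\in2^\omega$ and every partial function $F$ from $\omega$ to $\omega$, some $A\in\mathcal A$ has the following properties.
\begin{enumerate}
\item\label{b:prefix} $K^A(X\uh n)\geq\KM(X\uh n)-c$ for all $n$.
\item\label{b:feature} $K^A(e,F(e))\geq K(F(e)\mid e)-c$ for all $e\in\dom F$.
\item\label{b:potential} For every computable kernel $\phi$, if $\M$ is $\phi$-finite at $X$, then so is $\M^A$.
\end{enumerate}
\end{thm}

The idea is to issue a request whenever \emph{every} member of $\mathcal A$ gives some aspect of a finite object more than a certain weight. Any one member of $\mathcal A$ can be charged for all of these requests, so their dynamic weight is finite. The requests that describe $X$ and $F$ with thresholds just above the final weight are then never issued, and compactness produces $A$.

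%%%%%%%%
\subsection*{Listing the kernels}
%%%%%%%%

Let $\psi_0,\psi_1,\dots$ be an effective list of the partial computable functions from $2^{<\omega}\times\Q_{>0}$ to $\Q_{\geq0}$ that are nondecreasing in the second argument on their domains. (Stop enumerating a graph just before it violates monotonicity.) For real $t\geq0$, let
\[
\psi_i^-(\sigma,t)=\sup\{\psi_i(\sigma,r)\colon r<t\text{ and }\psi_i(\sigma,r)\text{ is defined}\},
\]
where $\sup\emptyset=0$. This function is nondecreasing and lower semicomputable in $t$. If $t\leq r$ and $\psi_i(\sigma,r)$ is defined, then $\psi_i^-(\sigma,t)\leq\psi_i(\sigma,r)$.

\begin{lem}\label{lem:approx}
For every computable kernel $\phi$ there is a total $\psi_i$ such that $\phi(\sigma,r)\leq\psi_i(\sigma,r)\leq\phi(\sigma,r)+2^{-|\sigma|}$ for all $\sigma$ and all $r\in\Q_{>0}$. In particular, $\phi(\sigma,t/2)\leq\psi_i^-(\sigma,t)$ for all real $t>0$.
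\end{lem}
\begin{proof}
Fix $\sigma$ and go through the positive rationals $r$ in a fixed order, each time computing a rational in the required interval. If this value conflicts with monotonicity, replace it by the nearest value that does not. The replacement is one of the earlier values, and it also lies in the required interval because $\phi$ is nondecreasing. For the last claim, take a rational $r\in(t/2,t)$.
\end{proof}

%%%%%%%%
\subsection*{The requests}
%%%%%%%%

Fix $\mathcal A$. Let $D$ be the set of pairs $(\sigma,f)$, where $\sigma$ is a string and $f$ is a finite partial function from $\omega$ to $\omega$. Put
\[
S_\tau=\{(\sigma,f)\colon\tau\preceq\sigma\}\qquad\text{and}\qquad S_{e,y}=\{(\sigma,f)\colon f(e)=y\}.
\]
We consider requests at a point $(\sigma,f)$ that have one clause $(S_\tau,\theta(\tau))$ for each $\tau\preceq\sigma$ and one clause $(S_{e,f(e)},\eta(e))$ for each $e\in\dom f$. For integers $i\geq0$ and $\ell\geq1$, let $\epsilon_{i,\ell}=2^{-i-\ell-3}$.

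\begin{defn}
An oracle $A$ \emph{justifies} such a request if at least one of the following holds.
\begin{enumerate}
\item[(a)] $2^{-K^A(\tau)}>\theta(\tau)$ for some $\tau\preceq\sigma$.
\item[(b)] $2^{-K^A(e,f(e))}>\eta(e)$ for some $e\in\dom f$.
\item[(c)] For some $i$ and $\ell$, the values $\psi_i(\tau,\theta(\tau))$ are defined for all $\tau\preceq\sigma$, and
\[
\sum_{\tau\preceq\sigma}\psi_i(\tau,\theta(\tau))<\ell
\qquad\text{and}\qquad
\sum_{\tau\preceq\sigma}\psi_i^-\big(\tau,\epsilon_{i,\ell}\M^A(\tau)\big)>4\ell .
\]
\end{enumerate}
The request is \emph{valid} if every $A\in\mathcal A$ justifies it.
\end{defn}

The oracles that justify a request form a $\Sigma^0_1$-class, uniformly in the request. By compactness, the set of valid requests is c.e. Let $w$ be the dynamic weight of an enumeration of it. Write $\sigma_t$ and $\theta_t$ for the string and the thresholds of the request treated at stage $t$.

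\begin{lem}\label{lem:mass}
$w(D)\leq3$.
\end{lem}
\begin{proof}
Fix any $A\in\mathcal A$. It justifies every valid request, so we may sort the stages with $\delta_t>0$ according to how it does so.

Suppose that (a) holds at such a stage $t$, with witness $\tau$. Then $x_t\in S_\tau$, and Lemma~\ref{lem:dynamic}\eqref{d:tight} gives $w_t(S_\tau)\leq\theta_t(\tau)<2^{-K^A(\tau)}$. By Lemma~\ref{lem:dynamic}\eqref{d:early}, the stages with witness $\tau$ have mass at most $2^{-K^A(\tau)}$. Summing over $\tau$, the stages of type (a) have mass at most $1$. In the same way, the stages of type (b) have mass at most $\sum_{e,y}2^{-K^A(e,y)}\leq1$.

For type (c), fix $i$ and $\ell$, and write $\epsilon=\epsilon_{i,\ell}$. Let $Z$ be a nonempty finite set of stages with $\delta_t>0$ at which (c) holds for this pair. Let $V$ be the mass of $Z$. We show that $V\leq4\epsilon$. This suffices, because $\sum_{i,\ell}4\epsilon_{i,\ell}=1$.

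For a string $\tau$, let $Z_\tau=\{t\in Z\colon\tau\preceq\sigma_t\}$ and let $v(\tau)$ be the mass of $Z_\tau$. By parts \eqref{d:tight} and \eqref{d:early} of Lemma~\ref{lem:dynamic}, the stages $t\in Z_\tau$ with $\theta_t(\tau)\leq v(\tau)/2$ have mass at most $v(\tau)/2$. So the other stages in $Z_\tau$ have mass at least $v(\tau)/2$, and each of them satisfies $\psi_i(\tau,\theta_t(\tau))\geq\psi_i^-(\tau,v(\tau)/2)$. Hence
\begin{align*}
\sum_{t\in Z}\delta_t\sum_{\tau\preceq\sigma_t}\psi_i^-\big(\tau,v(\tau)/2\big)
&=\sum_\tau v(\tau)\,\psi_i^-\big(\tau,v(\tau)/2\big)\\
&\leq2\sum_\tau\sum_{t\in Z_\tau}\delta_t\,\psi_i(\tau,\theta_t(\tau))\leq2\ell V,
\end{align*}
where the last step uses the first inequality in (c). By Markov's inequality, the stages $t\in Z$ with
\[
\sum_{\tau\preceq\sigma_t}\psi_i^-\big(\tau,v(\tau)/2\big)\leq4\ell
\]
have mass at least $V/2$. Comparing with the second inequality in (c), we see that each of these $\sigma_t$ has a prefix $\tau$ with $v(\tau)<2\epsilon\M^A(\tau)$. The minimal strings with this property are pairwise incomparable, so the sum of $v(\tau)$ over them is at most $2\epsilon$. Therefore $V/2\leq2\epsilon$.
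\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}]
By Lemma~\ref{lem:mass}, $\tau\mapsto w(S_\tau)/3$ is a left-c.e.\ semimeasure, and $\sum_y w(S_{e,y})/3\leq1$ for each $e$. So there is an integer $C$, depending only on $\mathcal A$, such that
\[
w(S_\tau)<C\,\M(\tau)\qquad\text{and}\qquad w(S_{e,y})<C\,2^{-K(y\mid e)}
\]
for all $\tau$, $e$ and $y$. Now let $X$ and $F$ be given. For all $n$ and all $e\in\dom F$, choose rationals with
\begin{gather*}
w(S_{X\uh n})<\theta(X\uh n)\leq C\,\M(X\uh n),\\
w(S_{e,F(e)})<\eta(e)\leq C\,2^{-K(F(e)\mid e)}.
\end{gather*}
For each $N$, consider the request at $(X\uh N,F\uh N)$ with these thresholds. It is not met by $w$, so it is not valid. Pick $A_N\in\mathcal A$ that does not justify it, and let $A\in\mathcal A$ be the limit of a convergent subsequence of $\{A_N\}_{N\in\omega}$.

Each of the conditions
\[
2^{-K^B(X\uh n)}\leq\theta(X\uh n)\qquad\text{and}\qquad 2^{-K^B(e,F(e))}\leq\eta(e)
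\]
defines a closed set of oracles $B$ that contains $A_N$ for all large $N$. So it holds for $A$. This proves \eqref{b:prefix} and \eqref{b:feature} with $c=\log C$.

For \eqref{b:potential}, suppose that $\Pot_\phi(q\M)(X)<\infty$, where we may take $q>0$ rational. Apply Lemma~\ref{lem:approx} to the computable kernel $\phi'(\sigma,t)=\phi(\sigma,qt/C)$ to get $\psi_i$. Then
\[
\sum_{n\in\omega}\psi_i\big(X\uh n,\theta(X\uh n)\big)\leq\Pot_\phi(q\M)(X)+2<\ell
\]
for some integer $\ell$. Thus the first inequality in (c) holds for each of the requests above, and so the second fails for each $A_N$. For every $m$, the condition
\[
\sum_{n\leq m}\psi_i^-\big(X\uh n,\epsilon_{i,\ell}\M^B(X\uh n)\big)\leq4\ell
\]
therefore holds for $B=A_N$ whenever $N\geq m$. It is a closed condition, so it holds for $A$. Letting $m\to\infty$ and using Lemma~\ref{lem:approx}, we get $\Pot_{\phi'}(\epsilon_{i,\ell}\M^A/2)(X)\leq4\ell$. Hence $\M^A$ is $\phi$-finite at $X$.
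\end{proof}

\begin{rem}\label{rem:HHSY}
The proof in \cite{HHSY}, which builds on Miller and Yu \cite{MY08}, takes a different route. It computes $X$ from a Martin-L\"of random $Y$, keeps $Y$ random relative to a member $A$ of the class, and truncates the set of oracles that compute $\sigma$ when its measure reaches a multiple of $2^{-f(\sigma)}$. If one truncates at a multiple of $2^{-K^A(\sigma)}$ instead, that route also leads to parts \eqref{b:prefix} and \eqref{b:feature}, with a constant depending on $X$ and $F$. The argument above uses neither the Ku\v cera--G\'acs theorem nor an earlier basis theorem.
\end{rem}

%%%%%%%%
\section{The matching measure}
%%%%%%%%

Every sequence is random for a neutral measure. So it only remains to choose a neutral measure that is small along $X$, and the basis theorem does this.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:basis} to the class $\mathcal N$ of Lemma~\ref{lem:neutral}, the sequence $X$, and the partial function $F(e)=\Phi_e(X)$. Let $A\in\mathcal N$ be the resulting oracle and let $\mu=\mu_A$. Then $X$ is random for $\mu$. None of the constants below depends on $X$ or $A$.

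Lemma~\ref{lem:neutral} and the maximality of $\M^A$ give
\begin{equation}\label{eq:sandwich}
\M(\sigma)=O(\mu[\sigma])\qquad\text{and}\qquad\mu[\sigma]=O(\M^A(\sigma)).
\end{equation}
The first relation is the upper bound in \eqref{m:prefix}. For the lower bound, note that $\sigma\mapsto2^{-K(|\sigma|)}\mu_A[\sigma]$ is uniformly left-c.e.\ in $A$ and has sum at most $1$. Hence
\[
-\log\mu[X\uh n]\geq K^A(X\uh n)-K(n)-O(1)\geq\KM(X\uh n)-K(n)-O(1).
\]

For \eqref{m:feature}, let $U_{e,y}=\{Y\colon\Phi_e(Y)=y\}$. These sets are uniformly $\Sigma^0_1$, and for each $e$ they are pairwise disjoint. So $(e,y)\mapsto2^{-K(e)}\mu_A(U_{e,y})$ is uniformly left-c.e.\ in $A$ and has sum at most $1$. If $y=\Phi_e(X)$, it follows that
\[
-\log\mu(U_{e,y})\geq K^A(e,y)-K(e)-O(1)\geq K(y\mid e)-K(e)-O(1).
\]
In the other direction, $U_{e,y}$ is nonempty, so from $e$ and $y$ we can find a string $\sigma$ with $[\sigma]\subseteq U_{e,y}$. By \eqref{eq:sandwich} and \eqref{eq:KKM},
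\[
-\log\mu(U_{e,y})\leq\KM(\sigma)+O(1)\leq K(\sigma)+O(1)\leq K(y\mid e)+K(e)+O(1).
\]

Finally, $\phi$-finiteness at $X$ passes from a semimeasure to any semimeasure bounded by a multiple of it. So \eqref{m:potential} follows from \eqref{eq:sandwich} and Theorem~\ref{thm:basis}\eqref{b:potential}.
\end{proof}

%%%%%%%%
\section{How small can the error be?}
%%%%%%%%

We prove Theorem~\ref{thm:sharp} by playing a game against the enumeration of $\M$. As in G\'acs's separation of monotone from a priori complexity \cite{Gacs83}, the strategy is recursive and makes the opponent commit mass to parts of the tree that are then abandoned.

Each move offers $\M$ a choice between a large mass at a short string and a small mass at one of its extensions. If $\M$ takes the short string, we leave that string. In hindsight, a measure could have handled those moves cheaply at the extensions. If $\M$ keeps taking the extensions, we continue through the short string. In hindsight, a single mass placed far along our path would have handled all such rounds together.

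%%%%%%%%
\subsection*{The game}
%%%%%%%%

Fix a finite set $I\subseteq\omega$ and a function $h\colon I\to\Q_{>0}$.

\begin{defn}
A \emph{challenge} is a pair $(\sigma,\theta)$, where $\sigma$ is a string and $\theta$ maps a nonempty set of levels $n\in I$, with $n\leq|\sigma|$, to positive rationals. It is \emph{answered} if $\M(\sigma\uh n)>\theta(n)$ for some $n\in\dom\theta$. A measure $\nu$ \emph{covers} it if $h(n)\,\nu[\sigma\uh n]\geq\theta(n)$ for some $n\in\dom\theta$.
\end{defn}

Being answered is a c.e.\ property. We say that $\sigma$ is \emph{to the left} of $\sigma'$ if the two strings are incomparable and $\sigma$ comes first lexicographically.

\begin{lem}\label{lem:game}
Let $\rho$ be a string and $u>0$ a rational. Assume that $I$ is nonempty, that its elements are greater than $|\rho|$, and that no two of them are consecutive. Let $\kappa=\frac1{36}\sum_{n\in I}h(n)$. There is a procedure $G(\rho,I,u)$, effective in $\rho$, $I$, $h$ and $u$, with the following properties.
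\begin{enumerate}
\item\label{g:finite} It issues finitely many challenges. Their strings extend $\rho$, and each is to the left of the next.
\item\label{g:win} If it halts, then $\M(\rho)\geq\kappa u$. If it does not halt, then it issues a last challenge, and this challenge is not answered.
\item\label{g:cover} Some measure of total mass at most $u$ covers all of its challenges.
\end{enumerate}
\end{lem}
\begin{proof}
We use induction on the size of $I$. First suppose that $h(n)\geq\kappa$ for some $n\in I$. Pad $\rho$ with zeros to a string $\sigma$ of length $n$, and issue the challenge with the single threshold $\theta(n)=h(n)u$. Halt when it is answered. In that case $\M(\rho)\geq\M(\sigma)>\kappa u$. A mass $u$ on $[\sigma]$ covers the challenge.

Now suppose that $h(n)<\kappa$ for all $n\in I$. Let $I_1$ be the shortest initial segment of $I$ on which $h$ has sum at least $12\kappa$, and let $I_2=I\smallsetminus I_1$. The sum over $I_1$ is less than $13\kappa$, so the sum over $I_2$ is also at least $12\kappa$. For $n\in I_1$, put
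\[
\theta_n=\frac{h(n)\,u}{2}\qquad\text{and}\qquad u_n=\frac{\theta_n}{2\kappa}.
\]
The procedure keeps a current string, initially $\rho$, and a counter $L$, initially $0$. It plays one round for each $n\in I_1$, in increasing order, and it halts as soon as $L\geq\kappa u$.

In round $n$, pad the current string with zeros to a string $\tau_n$ of length $n-1$. Run $G(\tau_n00,I_2,u_n)$ as a subroutine. Issue each of its challenges with the added threshold $\theta_n$ at level $n$; the prefix at that level is $\tau_n0$. At the same time, enumerate $\M(\tau_n0)$. The round ends when the first of the following events is seen.
\begin{itemize}
\item[(i)] The subroutine halts. By induction, $\M(\tau_n00)\geq(\kappa/3)\,u_n=\theta_n/6$. Add $\theta_n/6$ to $L$ and make $\tau_n01$ the current string.
\item[(ii)] We find that $\M(\tau_n0)>\theta_n$. Stop the subroutine, add $\theta_n$ to $L$, and make $\tau_n1$ the current string.
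\end{itemize}
Since no two elements of $I$ are consecutive, the current string is short enough for the next round, and $\tau_n00$ is shorter than every element of $I_2$.

The strings issued in round $n$ extend $\tau_n00$, and all later ones extend $\tau_n01$ or $\tau_n1$. So \eqref{g:finite} follows by induction.

For \eqref{g:win}, consider the strings $\tau_n00$ from rounds of type (i) and $\tau_n0$ from rounds of type (ii). They are pairwise incomparable extensions of $\rho$, so $\M(\rho)\geq L$ at all times. This proves the first claim. Each completed round adds at least $\theta_n/6$ to $L$, and
\[
\sum_{n\in I_1}\frac{\theta_n}{6}=\frac u{12}\sum_{n\in I_1}h(n)\geq\kappa u .
\]
So if the procedure does not halt, some round $n$ never ends. Then $\M(\tau_n0)\leq\theta_n$ and the subroutine does not halt. By induction its last challenge is not answered, and the added threshold does not change this.

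For \eqref{g:cover}, let $m$ be the last round that begins, and place a mass $u/2$ on $[\tau_m0]$. If $n=m$, or if $n$ is an earlier round of type (i), then $\tau_n0\preceq\tau_m0$. Since $h(n)u/2=\theta_n$, this mass covers every challenge of round $n$ at level $n$. For each earlier round $n$ of type (ii), add a measure of mass at most $u_n$ that covers the challenges of its subroutine. The procedure had not halted when round $m$ began, so the $\theta_n$ for these rounds have sum less than $\kappa u$. Hence the corresponding $u_n$ have sum less than $u/2$, and the total mass is at most $u$.
\end{proof}

%%%%%%%%
\subsection*{Putting the games together}
%%%%%%%%

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $g_0,g_1,\dots$ be an effective list of the upper semicomputable functions from $\omega$ to $\omega\cup\{\infty\}$ in which each function appears infinitely often. For $k\in\omega$ and a string $\rho$, let $u_{k,\rho}=2^{-2k-1}4^{-|\rho|}$, and define \emph{game $(k,\rho)$} as follows. Search for a finite set $I$ of integers greater than $|\rho|+1$, no two consecutive, and for positive rationals $h(n)\leq2^{-g_k(n)}$, for $n\in I$, such that
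\[
\frac{u_{k,\rho}}{36}\sum_{n\in I}h(n)>1 .
\]
The search is effective, using the upper approximations to $g_k$. It succeeds if $\sum_n2^{-g_k(n)}=\infty$, because the sum then diverges over the even or the odd numbers. If it succeeds, the game \emph{starts} and runs $G(\rho1,I,u_{k,\rho})$. Since $\M(\rho1)\leq1$, this procedure cannot halt. So a game that starts has a last challenge, which is not answered.

Let $\rho_0$ be the empty string. If game $(k,\rho_k)$ starts, let $\rho_{k+1}$ be the string of its last challenge. Otherwise, let $\rho_{k+1}=\rho_k0$. Let $X=\bigcup_k\rho_k$.

To see that $X$ is left-c.e., consider the finite chains $\rho'_0,\dots,\rho'_k$ in which $\rho'_0$ is empty and each $\rho'_{j+1}$ is either $\rho'_j0$ or the string of some challenge issued in game $(j,\rho'_j)$. These chains can be enumerated. By Lemma~\ref{lem:game}\eqref{g:finite}, a chain that departs from $\rho_0,\rho_1,\dots$ departs to the left. So $X$ is the lexicographic supremum of the sequences $\rho'_k0^\omega$.

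Now assume that $X$ is random for $\mu$. Let $V_{k,\rho}$ be the union of the cylinders $[\sigma]$ over those challenges $(\sigma,\theta)$ of game $(k,\rho)$ that satisfy
\[
h(n)\,\mu[\sigma\uh n]<2^k\theta(n)\quad\text{for all }n\in\dom\theta ,
\]
where $h$ is the function chosen in that game. Let $\nu$ be the covering measure from Lemma~\ref{lem:game}\eqref{g:cover}. Each such $\sigma$ has a prefix $\tau$ with $\mu[\tau]<2^k\nu[\tau]$. Passing to the minimal strings with this property, we get $\mu(V_{k,\rho})\leq2^ku_{k,\rho}$. Thus $V_k=\bigcup_\rho V_{k,\rho}$ satisfies
\[
\mu(V_k)\leq2^{-k-1}\sum_\rho4^{-|\rho|}=2^{-k}.
\]
The classes $V_k$ are uniformly $\Sigma^0_1$ relative to any oracle that computes $\mu$. By Theorem~\ref{thm:DM}, $X$ belongs to only finitely many of them.

Let $g$ be as in the theorem, and take any $k$ with $g_k=g$ and $X\notin V_k$. Game $(k,\rho_k)$ starts, and its last challenge $(\sigma,\theta)$ has $\sigma\prec X$. As $X\notin V_k$ and this challenge is not answered, there is an $n\in\dom\theta$ with
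\[
2^{-g(n)}\mu[X\uh n]\geq h(n)\,\mu[X\uh n]\geq2^k\theta(n)\geq2^k\,\M(X\uh n).
\]
That is, $\KM(X\uh n)+\log\mu[X\uh n]-g(n)\geq k$. Here $n>|\rho_k|\geq k$, and $k$ can be taken arbitrarily large.
\end{proof}

%%%%%%%%
\section{Applications}\label{sec:applications}
%%%%%%%%

%%%%%%%%
\subsection*{Energy randomness and Wolff potentials}
%%%%%%%%

Fix a computable $s\in(0,1)$, and let $p$ be a computable positive real or $\infty$. For a probability measure $\nu$, let $W\nu(Y)$ be the $\ell^p$ (quasi)norm of the sequence $\{2^{sn}\nu[Y\uh n]\}_{n\in\omega}$. For $p=1$ this is the $s$-potential of $\nu$. For finite $p$, its $p$th power is a dyadic Wolff potential, the basic quantity of nonlinear potential theory \cite{HW}.

\begin{cor}\label{cor:wolff}
With $s$ and $p$ as above, the following are equivalent for $X\in2^\omega$.
\begin{enumerate}
\item\label{w:complexity} The sequence $\{2^{sn-\KM(X\uh n)}\}_{n\in\omega}$ belongs to $\ell^p$.
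\item\label{w:measure} $X$ is random for a probability measure $\nu$ with $\sup_{Y}W\nu(Y)<\infty$.
\end{enumerate}
In \eqref{w:measure}, $\nu$ can be chosen to satisfy the inequalities of Theorem~\ref{thm:main}\eqref{m:prefix}.
\end{cor}
\begin{proof}
By \eqref{eq:LS}, \eqref{w:measure} implies \eqref{w:complexity}. Assume \eqref{w:complexity} and take $\mu$ from Theorem~\ref{thm:main}. Use the kernel $(2^{s|\sigma|}t)^p$ if $p<\infty$, and the kernel $\max\{2^{s|\sigma|}t-1,0\}$ if $p=\infty$. In either case, Theorem~\ref{thm:main}\eqref{m:potential} gives $W\mu(X)<b$ for some integer $b$.

Let $R$ compute $\mu$, with $X$ random for $\mu$ relative to $R$. Let $W(\sigma)$ be the $\ell^p$ (quasi)norm of $\{2^{sn}\mu[\sigma\uh n]\}_{n\leq|\sigma|}$. There is an $R$-computable set of \emph{marked} strings that contains every $\sigma$ with $W(\sigma)>b+1$ and no $\sigma$ with $W(\sigma)<b$. Let $\nu$ agree with $\mu$ on strings that have no marked proper prefix, and let it be uniform above each minimal marked string. Then $R$ computes $\nu$. No prefix of $X$ is marked, so $\nu[X\uh n]=\mu[X\uh n]$ for all $n$. By the relativized Levin--Schnorr theorem, $X$ is random for $\nu$.

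If $Y$ has no marked prefix, then $W\nu(Y)\leq b+1$. Otherwise, let $m>0$ be the length of its shortest marked prefix. The terms $2^{sn}\nu[Y\uh n]$ with $n<m$ have norm at most $b+1$. The term with $n=m$ is at most $2^s(b+1)$, and the later terms decrease geometrically with ratio $2^{s-1}$. So $W\nu$ is bounded.
\end{proof}

A measure of bounded $s$-potential has finite $s$-energy, so the case $p=1$ gives the hard direction of \cite[Theorem~1.1]{MR}. The case $p=\infty$ is Reimann's theorem for $h(n)=sn$. In both cases we learn in addition that the witnessing measure can follow the actual complexity of $X$, even where that complexity is far above $sn$. In particular, if $X$ has positive constructive dimension, then Theorem~\ref{thm:main}\eqref{m:prefix} holds for a measure without atoms.

%%%%%%%%
\subsection*{Local dimensions}
%%%%%%%%

The constructive dimension $\cdim X$ and the constructive strong dimension $\cDim X$ are the lower and upper limits of $K(X\uh n)/n$ \cite{Mayordomo,AHLM}. The next statement follows at once from \eqref{eq:LS}, \eqref{eq:KKM} and Theorem~\ref{thm:main}\eqref{m:prefix}.

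\begin{cor}
For every $X\in2^\omega$,
\[
\cdim X=\max_\mu\liminf_{n\to\infty}\frac{-\log\mu[X\uh n]}{n}
\quad\text{and}\quad
\cDim X=\max_\mu\limsup_{n\to\infty}\frac{-\log\mu[X\uh n]}{n},
\]
where $\mu$ ranges over the probability measures for which $X$ is random. One measure attains both maxima.
\end{cor}

%%%%%%%%
\subsection*{PA degrees}
%%%%%%%%

The function $F$ in Theorem~\ref{thm:basis} can encode countably many sequences at once, for instance all of the arithmetical ones.

\begin{cor}
For any $X_0,X_1,\ldots\in2^\omega$, there is an $A$ of PA degree such that for each $i$,
\[
K^A(X_i\uh n)\geq K(X_i\uh n)-K(n)-O(1).
\]
On the other hand, if $X$ and $g$ are as in Theorem~\ref{thm:sharp}, then no $A$ of PA degree satisfies $\KM^A(X\uh n)\geq\KM(X\uh n)-g(n)-O(1)$.
\end{cor}
\begin{proof}
Apply Theorem~\ref{thm:basis}\eqref{b:feature} to the class of completions of Peano arithmetic, with $F(\langle i,n\rangle)=X_i\uh n$. For fixed $i$, up to additive constants,
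\[
K^A(X_i\uh n)=K^A(\langle i,n\rangle,X_i\uh n)\geq K(X_i\uh n\mid n)\geq K(X_i\uh n)-K(n).
\]
For the second claim, any $A$ of PA degree computes a member of $\mathcal N$, and hence a neutral measure $\mu$. Then $X$ is random for $\mu$ and $-\log\mu[X\uh n]\geq\KM^A(X\uh n)-O(1)$. Now apply Theorem~\ref{thm:sharp}.
\end{proof}

%%%%%%%%
\subsection*{Reversible compression}
%%%%%%%%

The randomness in a sequence cannot always be extracted: Miller \cite{Miller11} built a sequence of dimension $1/2$ that computes no sequence of higher dimension. Combined with the usual interval coding, Theorem~\ref{thm:main} shows that relative to a suitable oracle it can be extracted in full, and reversibly.

A \emph{monotone $R$-machine} is an $R$-c.e.\ set of input--output pairs of strings in which comparable inputs have comparable outputs. It \emph{computes $\sigma$ from $\tau$} if $\sigma$ is empty or some prefix of $\tau$ is paired with an extension of $\sigma$.

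\begin{cor}
For every $X\in2^\omega$ there are an oracle $R$, a sequence $Z$ that is Martin-L\"of random relative to $R$, two monotone $R$-machines, and a constant $d$ with the following properties for all $n\geq2$. The first machine computes $X\uh n$ from $Z\uh m$ whenever $m\geq K(X\uh n)+d\log n$. The second computes $Z\uh m$ from $X\uh n$ whenever $m\leq K(X\uh n)-d\log n$.
\end{cor}
\begin{proof}
Take $\mu$ from Theorem~\ref{thm:main}, so that $-\log\mu[X\uh n]=K(X\uh n)+O(\log n)$. Let $R$ compute $\mu$, with $X$ random for $\mu$ relative to $R$. Assign to each string $\sigma$ a closed interval $I_\sigma\subseteq[0,1]$ of length $\mu[\sigma]$, with $I_\sigma$ split into $I_{\sigma0}$ and $I_{\sigma1}$. Let $J_\tau$ be the closed dyadic interval of $\tau$. The first machine pairs $\tau$ with $\sigma$ if $J_\tau$ lies in the interior of $I_\sigma$. The second pairs $\sigma$ with $\tau$ if $I_\sigma$ lies in the interior of $J_\tau$.

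The set $\bigcap_nI_{X\uh n}$ contains a real $z$ that is random relative to $R$. This is clear if the set has positive length. If it is a single point covered by an $R$-test $\{U_k\}_{k\in\omega}$, then the sets $\bigcup\{[\sigma]\colon I_\sigma\subseteq U_k\}$ form an $R$-test for $\mu$ that covers $X$, which is impossible. Let $Z$ be the binary expansion of $z$.

The points at distance less than $n^{-2}\mu[\sigma]$ from an endpoint of $I_\sigma$, for some $\sigma$ of length $n$, form a $\Sigma^0_1[R]$-class of Lebesgue measure $O(n^{-2})$. So $z$ avoids this class for all large $n$. Similarly, for all large $m$, it is at distance at least $m^{-2}2^{-m}$ from the endpoints of $J_{Z\uh m}$. Hence the first machine pairs $Z\uh m$ with $X\uh n$ if $n$ is large and $2^{-m}<n^{-2}\mu[X\uh n]$. The second pairs $X\uh n$ with $Z\uh m$ if $m$ is large and $\mu[X\uh n]<m^{-2}2^{-m}$. Since $K(X\uh n)=O(n)$, these are bounds of the required form. Increasing $d$ takes care of the small values of $n$ and $m$.
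\end{proof}

\end{document}
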